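# The exact cost of adaptation for polynomial test statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** In adapting to unknown Sobolev smoothness, a test based on a tapered quadratic form loses a factor $\log n$, whereas an unrestricted test loses only $2\log\log n$. The cost of adaptation is determined here, with its exact constant, for the class of all tests that compare a polynomial of degree $D$ in the data with a cutoff. A sharp detection boundary is found for every sequence $D\to\infty$. If $D/\log\log n\to\lambda\in(0,1]$, the cost is $\lambda(1+\cosh z)\log\log n$, where $z\ge0$ solves $1+z+e^{-z}=2/\lambda$. This is strictly more than the low-degree likelihood ratio predicts. Polynomial tests reach the unrestricted boundary if and only if $D\ge(1-o(1))\log\log n$. For fixed even $D$ the cost has order $(\log n)^{2/D}$, and the exact asymptotic maximin power is given by a convex minimization problem. At $D=2$ its solution is Spitzner's taper $j^{-1/2}$, with a slowly varying correction.

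## Contents

1. Introduction
2. Polynomial tests and their asymptotic framework
3. The detection boundary for tests of growing degree
4. Comparisons among tests of fixed degree
5. Concluding discussion

## 1. Introduction

This article concerns the detection of a smooth signal in the model

$$Y_j=\theta_j+n^{-1/2}Z_j,\qquad j=1,\dots,p_n,\tag{1.1}$$

where the $Z_j$ are independent standard normal variables. It is the idealized form taken by a functional linear model after Fourier decomposition. The null hypothesis is $\theta=0$. Under the alternative, $\|\theta\|\ge\delta$ and $\theta$ lies in a Sobolev ellipsoid of smoothness $s$.

The smallest detectable $\delta$ may be written as a constant multiple of $(n^2/\mu^2)^{-s/(4s+1)}$. The factor $\mu^2$, normalized in Section 2, will be called the *cost*. When $s$ is known the cost is bounded, and a weighted sum of squares is exactly optimal (Ermakov, 1990; Ingster, 1993). When $s$ is unknown, Spokoiny (1996) shows that the cost has order $\log\log n$, and Ingster and Suslina (2003, ch. 7) obtain the exact value $2\log\log n$. See also Ji and Nussbaum (2017).

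Spitzner (2008A, 2008B) asks what adaptation costs when the form of the statistic is restricted. He shows that among tapered statistics $\sum_jw_jY_j^2$ the best order is $\log n$, attained by $w_j=j^{-1/2}$. Since quadratic statistics lose nothing when $s$ is known, this isolates a need for nonlinearity that is due to adaptation alone. The question taken up here is how much nonlinearity is needed. A *test of degree $D$* rejects when $P(Y)>0$, for an arbitrary real polynomial $P$ of degree at most $D$. No symmetry, moment condition or limit law is imposed on $P$.

The main result, Theorem 3.1, gives the exact cost for every sequence $D\to\infty$. When $D\sim\lambda\log\log n$ with $0<\lambda\le1$, the cost is $\Psi(\lambda)\log\log n$, where

$$\Psi(\lambda)=\lambda(1+\cosh z),\qquad 1+z+e^{-z}=2/\lambda,\quad z\ge0.\tag{1.2}$$

For example, $\Psi(1/4)\approx137$, $\Psi(1/2)\approx5.28$, $\Psi(3/4)\approx2.40$ and $\Psi(1)=2$. Thus $\log\log n$ is the critical degree. A smaller multiple of it loses power, and a larger one gains nothing.

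For fixed even $D$, Section 4 shows that the cost has order $(\log n)^{2/D}$, and identifies the asymptotic maximin power at every level. This is deduced from a theorem on general sets of alternatives. The same theorem gives the rates of fixed-degree tests over Besov bodies, where quartic statistics can do the work of thresholding.

Consistency of quadratic tests is studied by Ermakov (2020), and the limitations of quadratic estimators by Cai and Low (2005). For higher degrees the usual tool is the low-degree likelihood ratio (Kunisky, Wein, and Bandeira, 2022), which is applied to block detection in the preprint arXiv:2612.47594. It compares a polynomial's shift in mean with its null standard deviation, and does not by itself bound power. Lower bounds for thresholded polynomials were first obtained by Diakonikolas, Kane, Liu, and Pittas (2025), for non-Gaussian component analysis. Related results appear in Hsieh *et al.* (2026), Yu (2026), and arXiv:2612.47788. Nagda and Wein (2026) note that the best power of such tests in additive Gaussian models is not known. To my knowledge, none of this work yields an exact boundary as a function of the degree. The boundary (1.2) in fact lies strictly inside the region where the low-degree likelihood ratio diverges.

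As in Diakonikolas *et al.* (2025), the lower bound uses Kane's (2014) inequality comparing a polynomial with its gradient. Here the inequality is applied along a path that dilates one band of frequencies, over a range of dilations that no test can detect. An extremal inequality for weighted polynomials, of the type in Mhaskar and Saff (1984), then extrapolates to the alternative.

### *1.1. Organization*

Section 2 fixes the framework and collects tools. Section 3 proves the main theorem. Section 4 treats fixed degrees, and Section 5 discusses the scope of the results.

## 2. Polynomial tests and their asymptotic framework

### *2.1. Alternatives and maximin power*

Write $X=\sqrt nY=\vartheta+Z$ and $\ell=\log\log n$. Fix a level $\alpha\in(0,1)$, with upper normal quantile $z_\alpha$. For $\Theta\subset\mathbb R^{p_n}$ define

$$\operatorname{Pow}_D(\Theta)=\sup_P\ \inf_{\vartheta\in\Theta}\Pr[P(\vartheta+Z)>0],$$

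where $P$ ranges over polynomials of degree at most $D$ with $\Pr[P(Z)>0]\le\alpha$. The test based on $X_1^2$ shows that $\operatorname{Pow}_D\ge\alpha$ for $D\ge2$.

Fix $M>0$ and $1/2<s_*<s^*<\infty$, and let $p_n\ge n^{2/3}$ be otherwise arbitrary. For $1\le\mu\le\log n$, let $\delta=\delta_n(s,\mu)$ solve

$$\Gamma_sM^{-1/s}n^2\delta^{4+1/s}=\mu^2,\qquad \Gamma_s=(2s+1)(4s+1)^{-1-1/(2s)}.\tag{2.1}$$

This is Ermakov's normalization, under which the maximin power for known $s$ is $\Phi(\mu-z_\alpha)+o(1)$. The adaptive alternative is

$$\Theta_n(\mu)=\bigcup_{s_*\le s\le s^*}\Big\{\sqrt n\,\theta:\ \sum_jj^{2s}\theta_j^2\le M^2,\ \|\theta\|\ge\delta_n(s,\mu)\Big\}.$$

Set $\rho_s=n\delta^2$, $m_s=\{(4s+1)M^2/\delta^2\}^{1/(2s)}$ and $v_j=\vartheta_j^2$. The constraints at smoothness $s$ become

$$\sum_jv_j\ge\rho_s,\qquad\sum_j(j/m_s)^{2s}v_j\le\frac{\rho_s}{4s+1}.\tag{2.2}$$

By (2.1),

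$$\rho_s=\mu\Big(\frac{4s+1}{2s+1}\,m_s\Big)^{1/2},\qquad\log m_s=\frac{2\log(n/\mu)}{4s+1}+\psi(s),\tag{2.3}$$

where $\psi$ is a smooth function that does not depend on $n$ or $\mu$.

Below, $c$ and $C$ are positive constants that may depend on fixed parameters. The phrase "with high probability" means with probability tending to one.

### *2.2. A bank of tapered statistics*

For a unit vector $w_i$ with nonnegative entries, put $Q_i=2^{-1/2}\sum_jw_{ij}(X_j^2-1)$. The following construction from Ermakov's weights is standard.

**Lemma 2.1.** *Fix $\epsilon\in(0,1)$. For large $n$ there are $L\asymp\log n$ such vectors with*

$$\max_{i,j}w_{ij}\le n^{-c},\qquad\max_i\sum_{i'}\langle w_i,w_{i'}\rangle\le C,\qquad\inf_{\vartheta\in\Theta_n(\mu)}\max_iE_\vartheta Q_i\ge(1-\epsilon)\mu.$$

*Proof.* Put $\mu'=(1-\epsilon/2)\mu$. Take a grid $(s_i)$ in $[s_*,s^*]$ whose spacing is a small multiple of $1/\log n$. Since $\partial_s\log\delta=O(\log n)$, each $\vartheta\in\Theta_n(\mu)$ satisfies (2.2), computed with $\mu'$, at the grid point $s=s_i$ just below its smoothness.

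Let $w_{ij}$ be proportional to $\{1-(j/m_s)^{2s}\}_+$. These numbers have sum of squares asymptotic to $8s^2m_s/\{(2s+1)(4s+1)\}$. By (2.2), their inner product with $v$ is at least $4s\rho_s/(4s+1)$. Then (2.3) gives $E_\vartheta Q_i\ge(1-o(1))\mu'$. The other two claims hold because $w_{ij}\le Cm_{s_i}^{-1/2}$ and the $m_{s_i}\ge n^c$ decrease geometrically in $i$. □

### *2.3. Polynomials in Gaussian variables*

Let $\mathrm{He}_r$ be the monic Hermite polynomials, and put $h_r=\mathrm{He}_r/\sqrt{r!}$. Write $\|P\|_2^2=EP(Z)^2$. The following facts hold with a universal $C$. In the first two, $P$ is a nonzero polynomial of degree at most $D$ in any number of variables.

* **(F1)** $\Pr[|P(Z)|\le\varepsilon\|P\|_2]\le CD\varepsilon^{1/D}$ (Carbery and Wright, 2001).
* **(F2)** $\Pr[|P(Z)|\le\varepsilon\|\nabla P(Z)\|]\le CD^2\varepsilon$ (Kane, 2014; Kelley and Meka, 2021, cor. 4.2).
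* **(F3)** A univariate polynomial of degree at most $N$ that is bounded by one on all but a fraction $\varepsilon\le1/2$ of an interval is bounded by $\exp(CN\sqrt\varepsilon)$ on the whole interval (Remez's inequality; Borwein and Erdélyi, 1995, sec. 5.1).
* **(F4)** $|h_r(x)|\le Ce^{x^2/4}$ (Cramér's inequality; Abramowitz and Stegun, 1964, 22.14.17).

Tensors carry the Euclidean norm, and $A[x^r]$ is the contraction of $A$ with $r$ copies of $x$. For symmetric $A$ of order $r$, let $I_r(A)$ be the polynomial obtained from $A[x^r]$ by replacing each power $x_j^a$ with $\mathrm{He}_a(x_j)$. Different orders are orthogonal, and $\|I_r(A)\|_2^2=r!\|A\|^2$. Also,

$$I_D(A)(x+z)=\sum_{r=0}^D\binom DrI_r(A[x^{D-r}])(z),\qquad E\|\nabla^rP(Z)\|^2\le D^r\|P\|_2^2.\tag{2.4}$$

Now let $D=2k$, and let $\vartheta,\vartheta'$ be independent draws from a prior $\pi$ with finite moments. The moment tensor $T=T_\pi=E\vartheta^{\otimes D}$ satisfies $\|T\|^2=E\langle\vartheta,\vartheta'\rangle^D$. For $D=2$, put $\varrho(T)=\|T\|_{\rm op}/\|T\|$. For $D\ge4$, let $\varrho(T)$ be the supremum of $\langle T,B^{\otimes k}\rangle/\|T\|$ over positive semidefinite matrices with $\|B\|=1$. In both cases $\varrho(T)\le1$.

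**Lemma 2.2.** *If $t_x=T[x^D]>0$, then $I_D(T)(x+Z)=t_x+I_D(T)(Z)+R$, where*

$$ER^2\le t_x^2\,\varrho(T)^{4/D^2}\Big[\exp\big\{D^2(\|T\|/t_x)^{2/D}\big\}-1\Big].$$

*Proof.* By (2.4) and $\binom Dr^2r!\le D^{2r}/r!$, it suffices to show

$$\|T[x^{D-r}]\|^2\le t_x^2(\|T\|/t_x)^{2r/D}\varrho^{4/D^2},\qquad0<r<D.$$

For $D=2$ this is the inequality $\|Tx\|^2\le\|T\|_{\rm op}t_x$. For $D\ge4$ the left side is at most

$$N_r=E\,|\langle x,\vartheta\rangle\langle x,\vartheta'\rangle|^{D-r}|\langle\vartheta,\vartheta'\rangle|^r,$$

with equality for even $r$. The sequence $\tilde N_r=N_rt_x^{-2}(t_x/\|T\|)^{2r/D}$ is log-convex, and $\tilde N_0=\tilde N_D=1$. The matrix $B=T[x^{D-2}]/\sqrt{N_2}$ is positive semidefinite with unit norm, so Hölder's inequality gives

$$\sqrt{N_2}=E\langle x,\vartheta\rangle^{D-2}B[\vartheta^2]\le t_x^{1-2/D}(\varrho\|T\|)^{2/D}.$$

Thus $\tilde N_2\le\varrho^{4/D}$, and log-convexity gives $\tilde N_r\le\varrho^{4/D^2}$ for $0<r<D$. □

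## 3. The detection boundary for tests of growing degree

For $k>0$ and $x\ge0$, define the continuous increasing function

$$F_k(x)=\begin{cases}x^2/4,&x\le2\sqrt k,\\[2pt] \tfrac k2(1+2y+e^{-2y}),&x=2\sqrt k\cosh y,\ y\ge0.\end{cases}$$

In the second range, differentiation gives

$$xF_k'(x)=k(1+e^{-2y}),\qquad\partial_kF_k(x)=y.\tag{3.1}$$

Hence $xF_k'(x)\ge k$ whenever $x^2\ge2k$.

Given a degree $D$, put $k=\lfloor D/2\rfloor$ and define $\mu_*$ by

$$F_k(\mu_*)=\ell/2.\tag{3.2}$$

If $k\ge\ell/2$, then $\mu_*^2=2\ell$. Otherwise, with $\omega=e^{-2y}$ evaluated at $x=\mu_*$,

$$\mu_*^2=k\,e^{\ell/k-1}\,(1+\omega)^2e^{-\omega},\qquad 1<(1+\omega)^2e^{-\omega}\le4/e.\tag{3.3}$$

In particular, $\sqrt{2\ell}\le\mu_*\le(\log n)^{o(1)}$ when $D\to\infty$.

**Theorem 3.1.** *Let $D=D_n\to\infty$ at any rate, and fix $\kappa>0$. Then*

$$\operatorname{Pow}_D\big(\Theta_n(\kappa\mu_*)\big)\to\begin{cases}\alpha,&\kappa<1,\\1,&\kappa>1.\end{cases}$$

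### *3.1. Proof of the lower bound*

Let $\kappa<1$ and $\mu=\kappa\mu_*$. Fix $\epsilon>0$ with $(1+\epsilon)\kappa<1$, and put $\tau=(1+\epsilon)\mu$. By passing to subsequences, assume that $2k/\ell\to\lambda\in[0,\infty]$.

*Step 1: the prior.* Fix a large constant $J$. By (2.3) there are $s_1,\dots,s_L$, with $L\asymp\log n$, such that the numbers $m_i'=m_{s_i}/(1+\epsilon)$ form a geometric progression of ratio $J$. The bands $B_i=(m_i'/J,m_i']$ are disjoint. In this subsection, $w_i$ is the unit vector supported on $B_i$ and proportional there to $1-(j/m_i')^{2s_i}$. Its entries are at most $n^{-c}$. For real $t$, define

$$Z^{i,t}_j=\exp(tw_{ij}/\sqrt2)\,Z_j.$$

The vector $Z^{i,\tau}$ has the law of $\vartheta+Z$, where the $\vartheta_j$ are independent centered normal variables with variances $\exp(\sqrt2\tau w_{ij})-1\sim\sqrt2\tau w_{ij}$. By Riemann sums and Chebyshev's inequality, the ratios of the left sides to the right sides in (2.2), at $s=s_i$, are respectively

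$$(1+\epsilon)^{1/2}+O(1/J)+o_p(1)\quad\text{and}\quad(1+\epsilon)^{1/2-2s_i}+O(1/J)+o_p(1).$$

For large $J$, therefore, $\vartheta\in\Theta_n(\mu)$ with high probability.

Let $i$ now be uniform on $\{1,\dots,L\}$ and independent of $Z$. It suffices to prove, for any sequence of nonzero polynomials of degree at most $D$, that

$$\Pr[P(Z^{i,\tau})>0]-\Pr[P(Z)>0]\to0.\tag{3.4}$$

*Step 2: moderate dilations cannot be detected.* Let $\nu\to\infty$ with $\limsup2\nu/\ell<1$. For $t^2\le4\nu$, put $K_t=\exp(t^2/2+\nu^{3/4})$, which is $o(L)$. All estimates below are uniform in such $t$.

Let $\Lambda_i$ be the likelihood ratio of $Z^{i,t}$ to $Z$, for given $i$. With $a_j=tw_{ij}/\sqrt2$,

$$\log\Lambda_i(Z^{i,t})=\sum_j\big\{\tfrac12(e^{2a_j}-1)Z_j^2-a_j\big\}.$$

This has mean $t^2/2+o(1)$ and variance $t^2+o(1)$. Chebyshev's inequality gives

$$E_0\big[\Lambda_i1\{\Lambda_i>K_t\}\big]\to0.\tag{3.5}$$

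Under the null hypothesis, the variables $\Lambda_i1\{\Lambda_i\le K_t\}$ are independent, with means $1-o(1)$ and variances at most $K_t$. Hence $E_0|L^{-1}\sum_i\Lambda_i-1|\to0$. That is, with $i$ random, the laws of $Z^{i,t}$ and $Z$ are at total variation distance $o(1)$.

If $\lambda\ge1$, then $\mu_*^2\sim2\ell$, and the choice $\nu=\tau^2/4$ proves (3.4). This case is the classical lower bound. From now on let $\lambda<1$, and set $\nu=k$ and $b=2\sqrt k$.

*Step 3: a differential inequality.* Fix $|t|\le b$. Let $\mathcal S(x)$ be the set of indices $i$ for which

$$\|\nabla_{B_i}P(x)\|^2>(kK_t/L)\|\nabla P(x)\|^2,$$

where $\nabla_{B_i}$ is the gradient in the coordinates of $B_i$. Since the bands are disjoint, $|\mathcal S(x)|\le L/(kK_t)$. By (3.5),

$$\Pr[i\in\mathcal S(Z^{i,t})]\le o(1)+(K_t/L)\,E|\mathcal S(Z)|\le o(1)+1/k.$$

By (F2) and Step 2, $\|\nabla P(x)\|\le D^3|P(x)|$ at $x=Z^{i,t}$ with high probability. At the same point, $\sum_jw_{ij}^2x_j^2\le2$ with high probability.

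Put $q(t)=P(Z^{i,t})$, so that $q'(t)=2^{-1/2}\sum_jw_{ij}x_j\partial_jP(x)$. The Cauchy–Schwarz inequality now shows that, for each $|t|\le b$, with high probability

$$|q'(t)|\le\eta\,e^{t^2/4}|q(t)|,\qquad\eta=D^3\big(ke^{k^{3/4}}/L\big)^{1/2}=e^{-\ell/2+o(k)}.\tag{3.6}$$

*Step 4: the degree is halved.* On polynomials of degree at most $D$, consider the operators

$$\Delta=2^{-1/2}\sum_jw_{ij}\partial_j^2,\qquad\mathcal N=2^{-1/2}\sum_jw_{ij}(x_j\partial_j-\partial_j^2).$$

Their sum generates the dilation, so $q(t)=(e^{t(\Delta+\mathcal N)}P)(Z)$. With respect to $\|\cdot\|_2$, (2.4) gives $\|\Delta\|\le D$. The operator $\mathcal N$ is diagonal in the Hermite basis, and $\|\mathcal N\|\le D\max_jw_{ij}$.

Set $f(t)=(e^{t\Delta}P)(Z)$. Since $\Delta$ lowers degrees by two, $f$ is a polynomial in $t$ of degree at most $k$, and $f(0)=P(Z)$. Duhamel's formula gives

$$\|e^{t(\Delta+\mathcal N)}-e^{t\Delta}\|\le|t|\,\|\mathcal N\|\,e^{2D|t|}.$$

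Let $t_1=\max(b,\tau)$. Here $Dt_1=(\log n)^{o(1)}$, so for some $c>0$ and all $|t|\le t_1$,

$$E|q(t)-f(t)|+E|q'(t)-f'(t)|\le n^{-3c}\|P\|_2.$$

By (F1), $|f(0)|\ge n^{-c}\|P\|_2$ with high probability. Thus, for each $|t|\le t_1$, with high probability

$$|q(t)-f(t)|+|q'(t)-f'(t)|\le n^{-c}|f(0)|.\tag{3.7}$$

*Step 5: extrapolation.* Write $\bar f=\max_{[-b,b]}|f|$, and note that $n^{-c}=o(\eta)$. Combine (3.6) and (3.7) with Fubini's theorem and Markov's inequality. With high probability,

$$|f'(t)|e^{-t^2/4}\le2\eta\bar f$$

for all $t\in[-b,b]$ outside a set of measure $o(b)$. The argument continues on this event.

Let $\chi$ be the Taylor polynomial of $e^{-x}$ of degree $8k$. On $[0,k]$ its error is at most $(e/8)^{8k}\le e^{-k}/2$. Thus $\chi(t^2/4)$ is within a factor two of $e^{-t^2/4}$ on $[-b,b]$. Applying (F3) to $f'(t)\chi(t^2/4)$, which has degree at most $17k$, gives

$$W:=\max_{|t|\le b}|f'(t)|e^{-t^2/4}\le e^{-\ell/2+o(k)}\bar f.$$

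Since $f'$ has degree at most $k-1$, the function

$$\zeta\mapsto\zeta^{k-1}f'\big(\tfrac b2(\zeta+\zeta^{-1})\big)\exp\big\{-\tfrac k2(1+\zeta^2)\big\}$$

is entire. On the unit circle its modulus is $|f'(t)|e^{-t^2/4}$, with $t=b\operatorname{Re}\zeta$. The maximum principle, applied at $\zeta=e^{-y}$, gives

$$|f'(t)|\le We^{F_k(t)-y}\le W(b/t)e^{F_k(t)},\qquad t=b\cosh y\ge b.$$

Integrating, and using $tF_k'(t)\ge k$ for $t\ge b$, one obtains

$$\max_{-b\le t\le t_1}|f(t)-f(0)|\le2bWe^{F_k(t_1)}\le\exp\{F_k(t_1)-\ell/2+o(k)\}\,\bar f.\tag{3.8}$$

Now $F_k(t_1)\le\ell/2-ck$. If $t_1=b$, this holds because $F_k(b)=k$ and $\lambda<1$. If $t_1=\tau$, it follows from (3.1) and (3.2), since $\tau/\mu_*$ is a constant less than one.

The right side of (3.8) is therefore $o(\bar f)$. This forces $\bar f\le2|f(0)|$, and then $f(\tau)/f(0)\to1$. By (3.7) at $t=\tau$, the ratio $P(Z^{i,\tau})/P(Z)$ tends to one in probability. This proves (3.4). □

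### *3.2. Proof of the upper bound*

Let $\kappa>1$. Lowering the degree if necessary, assume $D=2k$ and $k\le\lceil\ell/2\rceil$; this does not change $\mu_*$. Lemma 2.1 supplies $\epsilon>0$ and a bank for which $\max_iE_\vartheta Q_i\ge a=(1+3\epsilon)\mu_*$ throughout $\Theta_n(\kappa\mu_*)$. In each of the two cases below, both error probabilities of the test tend to zero, uniformly.

*Case 1: $k\le\ell^{1/5}$.* Let $W_i=\operatorname{diag}(w_i)$, and let $T$ be the moment tensor of the mixture $L^{-1}\sum_iN(0,W_i)$. Then

$$T[x^D]=\frac{(D-1)!!}{L}\sum_i(x^\top W_ix)^k,\qquad\|T\|^2=\frac{(D-1)!!}{L^2}\sum_{i,i'}E\Big(\sum_jw_{ij}w_{i'j}Z_j^2\Big)^k.$$

By hypercontractivity, the inner sum on the right has $L^k$ norm at most $\langle w_i,w_{i'}\rangle+Ckn^{-c}$. Hence $1/L\le\|T\|^2\le C(D-1)!!/L$. Since $D!=(D-1)!!\,2^kk!$, every alternative $x$ satisfies

$$\frac{t_x^2}{D!\,\|T\|^2}\ge\frac{c\,a^{2k}}{k!\,\log n}.\tag{3.9}$$

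This calculation is valid for all $k\le\ell$. The right side tends to infinity, by (3.3) and Stirling's formula.

For a positive semidefinite $B$ of unit norm, Minkowski's inequality gives

$$\langle T,B^{\otimes k}\rangle\le\frac{(D-1)!!}L\sum_i\langle B,W_i\rangle^k\le\frac{(Ck)^k}L,$$

because $\sum_i\langle B,W_i\rangle^2\le C$ by Lemma 2.1. So $\varrho(T)\le(Ck)^kL^{-1/2}$. As $t_x\ge\|T\|$ for large $n$, Lemma 2.2 gives

$$ER^2/t_x^2\le C\exp\{4k^2-\ell/(2k^2)\}\to0.$$

Chebyshev's inequality now applies to the test that rejects when $I_D(T)(X)$ exceeds half the smallest $t_x$.

*Case 2: $k>\ell^{1/5}$.* Write $k-1=2r+\iota$ with $\iota\in\{0,1\}$, and define

$$g(t)=\int_0^t(u+2\sqrt\ell)^\iota\,h_r(u/\sqrt2)^2\,du,\qquad S=\sum_{i=1}^Lg(Q_i).\tag{3.10}$$

The statistic $S$ has degree $D$, and $g$ increases on $[-2\sqrt\ell,\infty)$. The test rejects when $S>E_0S+\ell e^{\ell/2}$.

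The Gaussian Poincaré inequality and Lemma 2.1 give

$$\operatorname{Var}_0S\le2\sum_{i,i',j}w_{ij}w_{i'j}E_0[Z_j^2g'(Q_i)g'(Q_{i'})]\le CL\max_{i,j}E_0[Z_j^2g'(Q_i)^2].$$

Weighting by $Z_j^2$ replaces one $\chi_1^2$ variable in $Q_i$ by a $\chi_3^2$ variable. The cumulant of order $m$ of the result differs from that of a standard normal $\xi$ by at most $C^mm!\,n^{-c}$. The polynomial $g'^2$ has degree less than $2k$ and coefficients of size at most $\ell^{O(\ell)}=n^{o(1)}$. The last expectation is therefore $Eg'(\xi)^2+o(1)$. By (F4) and $E\xi^2h_r(\xi)^2=2r+1$,

$$Eg'(\xi)^2\le C\int(u^2+\ell)\,h_r(u/\sqrt2)^2e^{-u^2/4}\,du\le C\ell.$$

Thus $\operatorname{Var}_0S\le C\ell e^\ell$, and the size tends to zero.

A lower bound on $g$ is needed next. For $x\ge2\sqrt r$ and $0\le u\le r$, let $\beta_u=(x+\sqrt{x^2-4u})/2$. This decreases in $u$ and satisfies $\beta_u=x-u/\beta_u$. The Hermite recurrence gives, by induction, $\mathrm{He}_{m+1}(x)/\mathrm{He}_m(x)\ge\beta_m$ for $m<r$. By (3.1), $\log(\beta_u/\sqrt u)=\partial_uF_u(x)$. Comparing a sum with an integral and using Stirling's formula,

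$$\log h_r(x)\ge\int_0^r\log(\beta_u/\sqrt u)\,du-O(\log r)=F_r(x)-O(\log r).$$

Let $t'=(1+\epsilon)\mu_*$, and note that $\mu_*^2\ge4(k-1)\ge8r$. One has $2F_r(t/\sqrt2)=F_{2r}(t)$. Also $\partial_uF_u(t')\le\log t'$ for $u\ge1$, by (3.1). Keeping only the interval $[t',t'+\epsilon\mu_*]$ in the integral (3.10) yields

$$\begin{aligned}\log g\big((1+2\epsilon)\mu_*\big)&\ge F_{2r}(t')+(1+\iota)\log t'-O(\log k)\\&\ge F_k(t')-O(\log k)\ \ge\ \ell/2+ck.\end{aligned}\tag{3.11}$$

Take an alternative $\vartheta$, and choose $i$ with $E_\vartheta Q_i\ge a$. Since $\operatorname{Var}_\vartheta Q_i\le1+Cn^{-c}E_\vartheta Q_i$, one has $Q_i(X)\ge(1+2\epsilon)\mu_*$ with high probability.

A noncentral chi-square variable dominates a central one stochastically. So $X$ may be coupled with a standard normal vector $\tilde Z$ such that $X_j^2\ge\tilde Z_j^2$ for all $j$. Chernoff's bound gives $\Pr[Q_{i'}(\tilde Z)<-2\sqrt\ell]\le e^{-2\ell}=o(1/L)$ for each $i'$. With high probability, monotonicity of $g$ then gives

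$$S(X)\ge S(\tilde Z)-g(Q_i(\tilde Z))+g(Q_i(X)).$$

The first term is $E_0S+O_p(\sqrt\ell\,e^{\ell/2})$. The second is $O_p(\sqrt\ell)$, by (F4). The third is at least $e^{\ell/2+ck}$ with high probability, by (3.11). Since $e^{ck}/\ell\to\infty$, the test rejects with high probability. □

### *3.3. The critical degree*

**Corollary 3.1.1.**

(i) *If $D/\ell\to\lambda\in(0,1]$, then $\mu_*^2/\ell\to\Psi(\lambda)$, and $\Psi(\lambda)>2$ for $\lambda<1$.*

(ii) *The convergence $\operatorname{Pow}_{D_n}(\Theta_n(\kappa\sqrt{2\ell}))\to1$ holds for every $\kappa>1$ if and only if $\liminf D_n/\ell\ge1$. It holds for some $\kappa$ if and only if $\liminf D_n/\ell>0$.*

(iii) *In the setting of* (i)*, suppose $\mu^2/\ell$ converges to a point of the nonempty interval $\big(\tfrac\lambda2e^{2/\lambda-1},\Psi(\lambda)\big)$. Then some polynomial of degree at most $D$ has null mean zero, null variance one, and mean tending to infinity uniformly on $\Theta_n(\mu)$. Nevertheless, $\operatorname{Pow}_D(\Theta_n(\mu))\to\alpha$.*

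*Proof.* For (i), put $z=2y$ in (3.2). The inequality $\Psi>2$ reduces to $\sinh z>z$. Statement (ii) follows from the theorem and (i), together with monotonicity in $D$ and $\mu$, since (3.3) gives $\mu_*^2/\ell\to\infty$ when $k/\ell\to0$. Statement (iii) follows from the theorem, (3.3), and (3.9), in which $a/\mu$ may be taken arbitrarily close to one. □

## 4. Comparisons among tests of fixed degree

Throughout this section $D=2k$ is fixed. The transition from no power to full power is then gradual, and the object of interest is the whole power curve.

### *4.1. A general power formula*

For a nonempty compact set $\Theta$, define

$$\mathcal E(\Theta)=\min_\pi E\langle\vartheta,\vartheta'\rangle^D,\qquad u(\Theta)=\{\mathcal E(\Theta)/D!\}^{1/2},$$

where $\pi$ ranges over finitely supported priors on $\Theta$. The minimizing tensor $T$ is the point of least norm in the convex hull of $\{x^{\otimes D}:x\in\Theta\}$. Consequently, for all $x\in\Theta$ and all such priors,

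$$T[x^D]\ge\|T\|^2,\qquad\|T_\pi-T\|^2\le\|T_\pi\|^2-\|T\|^2.\tag{4.1}$$

**Theorem 4.1.** *Let $\Theta_n$ be nonempty compact subsets of Euclidean spaces of any dimensions, and put $u_n=u(\Theta_n)$. Then*

$$\operatorname{Pow}_D(\Theta_n)=\Phi(u_n-z_\alpha)+o(1)\tag{4.2}$$

*in each of the following cases:*

(i) $u_n\to0$;

(ii) $u_n\to\infty$;

(iii) *$u_n\asymp1$, and there are finitely supported priors $\pi_n$ on $\Theta_n$, with $\|T_{\pi_n}\|^2=\mathcal E(\Theta_n)+o(1)$, under which $\langle\vartheta,\vartheta'\rangle\to0$ in probability.*

*In the last two cases the statistic $I_D(T)(X)$ attains* (4.2).

*Proof.* For a tensor $A$ of order $r$, let $\sigma(\vartheta)$ be the sign of $A[\vartheta^r]$. Then

$$E|A[\vartheta^r]|=\langle A,E\sigma(\vartheta)\vartheta^{\otimes r}\rangle\le\|A\|\,\big(E|\langle\vartheta,\vartheta'\rangle|^r\big)^{1/2}.\tag{4.3}$$

Normalize every competing polynomial by $\|P\|_2=1$. In case (i), Taylor's formula, (2.4) and (4.3) give $E|P(Z+\vartheta)-P(Z)|\to0$ under the minimizing prior. By (F1) the two values have the same sign with high probability. Case (ii) follows from (4.1), Lemma 2.2 and Chebyshev's inequality.

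Consider case (iii), writing $\pi=\pi_n$. The overlap $\langle\vartheta,\vartheta'\rangle$ is bounded in $L^D$, so its absolute moments of orders $0<r<D$ tend to zero. The first claim is that, for such $r$,

$$\sup|\langle T,A\otimes B\rangle|\to0,\tag{4.4}$$

the supremum being over unit tensors of orders $r$ and $D-r$. Fix $\epsilon>0$. By (4.3), the event $U=\{|A[\vartheta^r]B[\vartheta^{D-r}]|>\epsilon\}$ has $\pi(U)\to0$, uniformly in $A$ and $B$. Since $\langle\vartheta,\vartheta'\rangle^D\ge0$,

$$\|E\vartheta^{\otimes D}1_U\|^2\le\|T_\pi\|^2-\{1-\pi(U)\}^2\mathcal E(\Theta_n)\to0.$$

Thus $|\langle T_\pi,A\otimes B\rangle|\le\epsilon+o(1)$, and (4.1) gives (4.4).

Let $G$ be $I_D(T)(Z)$ scaled to unit variance, and write $P(Z)=aG+V$ with $EGV=0$. The next argument follows Nualart and Ortiz-Latorre (2008); see also Nourdin and Rosiński (2014). The product formula expands $\|\nabla G\|^2-D$ and $\langle\nabla G,\nabla V\rangle$ into finitely many terms. Both have mean zero, and each remaining term contracts between $1$ and $D-1$ indices of $T$ with a bounded tensor. By (4.4), both tend to zero in $L^2$.

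For bounded smooth $\phi$ with bounded derivatives, Gaussian integration by parts then gives

$$E[G\phi(G,V)]=D^{-1}E\langle\nabla G,\nabla\{\phi(G,V)\}\rangle=E[\partial_1\phi(G,V)]+o(1).$$

Taking $\phi$ to be a complex exponential shows that, in every subsequential limit, $G$ is standard normal and independent of $V$.

By (4.4), $\varrho(T)\to0$. Lemma 2.2 and (4.1) show that, under any alternative, the standardized statistic is at least $G+u_n(1-o(1))$ with high probability. So its power is at least the right side of (4.2).

For the converse, let $A=\nabla^DP/D!$, so that $\langle A,T\rangle=au_n$. Put

$$d(\vartheta)=E_Z\big|P(Z+\vartheta)-P(Z)-A[\vartheta^D]\big|.$$

By Taylor's formula and (4.3), $E_\pi d\le\varepsilon_n^2$ for some positive $\varepsilon_n\to0$. Some point $\vartheta$ of the support therefore has

$$A[\vartheta^D]+d(\vartheta)/\varepsilon_n\le\langle A,T_\pi\rangle+\varepsilon_n=au_n+o(1).$$

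At this point, Markov's inequality gives $P(Z+\vartheta)\le a(G+u_n)+V+o(1)$ with high probability.

Pass to a subsequential limit of $(G,V,a,u_n)$. The limit $a(G+u)+V$ has no atom at zero, by independence if $a\ne0$ and by (F1) if $a=0$. Also $\Pr[aG+V>0]\le\alpha$. The Neyman–Pearson lemma for a normal shift gives $\Pr[a(G+u)+V>0]\le\Phi(u-z_\alpha)$. □

### *4.2. Tapering and its higher-degree analogues*

**Corollary 4.1.1.** *For $\Theta_n=\Theta_n(\mu_n)$ with $1\le\mu_n\le\log n$, formula* (4.2) *holds, and $u_n^2\asymp\mu_n^D/\log n$. For $D=2$,*

$$u_n^2\sim\frac{\mu_n^2}{16\log n}\Big\{\int_{s_*}^{s^*}\frac{\Gamma_s\,ds}{(4s+1)^2}\Big\}^{-1}.\tag{4.5}$$

*Proof.* Suppose that $U_i$, for $0\le i\le\log_2n$, are disjoint sets with $\sum_{j\le2^i}v_j\ge a2^{i/2}$ on $U_i$. Let $\Pi_i$ be the projection on the first $2^i$ coordinates, and put $A=\sum_i\pi(U_i)(2^{-i/2}\Pi_i)^{\otimes k}$. Then $\|A\|^2\le C\sum_i\pi(U_i)^2$ and $\langle A,T_\pi\rangle\ge a^k\sum_i\pi(U_i)^2$. Hence

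$$\frac{c\,a^D}{\log n}\,\pi\Big(\bigcup_iU_i\Big)^2\le a^D\sum_i\pi(U_i)^2\le C\|T_\pi\|^2.\tag{4.6}$$

Label each alternative by a smoothness $s$, depending only on $v$, at which (2.2) holds. Let $\pi_i$ be the prior probability that $\lceil\log_2m_s\rceil=i$. By (2.2), $\sum_{j\le m_s}v_j\ge2\rho_s/3$, so (4.6) applies with $a\asymp\mu$. This gives $\mathcal E\ge c\mu^D/\log n$, and also $\mu^D\sum_i\pi_i^2\le C\|T_\pi\|^2$.

Let $v^s$ be constant on $(m_s/20,m_s/10]$ and zero elsewhere, with sum $2\rho_s$. It satisfies (2.2). Draw $s$ with probabilities $\pi_i$ as above, and attach independent random signs to $\sqrt{v^s}$. By Khintchine's inequality, the resulting moment tensor $T^0$ has

$$\|T^0\|^2\le C\mu^D\sum_i\pi_i^2.\tag{4.7}$$

Uniform $\pi_i$ give $\mathcal E\le C\mu^D/\log n$.

By a subsequence argument, (4.2) follows once condition (iii) is verified for $\mu^D\asymp\log n$. Let $\pi$ be a minimizer. By convexity it may be taken invariant under changes of sign of the coordinates. Then $\sum_i\pi_i^2\to0$, and $\|T^0\|\le C$ by (4.7).

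Fix a small $\epsilon$, and then a large $K\ge\max(20,1/\epsilon)$. By (4.6) with $a\asymp\epsilon\mu\sqrt K$, the event $\sum_{j\le m_s/K}v_j>\epsilon\rho_s$ has probability at most $\epsilon$. Condition on its complement. By (2.2), $\sum_{j>Km_s}v_j\le\epsilon\rho_s$. The profile

$$\tilde v_j=(1-2\epsilon)\,v_j\,1\{m_s/K<j\le Km_s\}+2\epsilon\,v^s_j$$

therefore satisfies (2.2). With independent random signs it defines a prior $\tilde\pi$ on $\Theta_n$.

Even moments of a sum with random signs increase with the absolute values of its coefficients, and $\sqrt{\tilde v}\le\sqrt v+\sqrt{2\epsilon v^s}$. Minkowski's inequality gives

$$\|T_{\tilde\pi}\|^{2/D}\le(1-\epsilon)^{-2/D}\Big\{\|T_\pi\|^{2/D}+2\sqrt{2\epsilon}\,\langle T_\pi,T^0\rangle^{1/D}+2\epsilon\|T^0\|^{2/D}\Big\}.$$

Thus $\|T_{\tilde\pi}\|^2\le\mathcal E+O(\sqrt\epsilon)$. Two draws from $\tilde\pi$ have disjoint supports, except with probability at most $C\log K\sum_i\pi_i^2\to0$. Letting $\epsilon\to0$ slowly gives condition (iii).

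It remains to prove (4.5). Put $j_s=m_s(4s+1)^{-1/(2s)}$, so that $\rho_s^2=\mu^2j_s/\Gamma_s$. For $j_{s^*}\le j\le j_{s_*}$, let $s(j)$ solve $j_s=j$. The signal whose only nonzero coordinate is $\vartheta_j=\sqrt{\rho_{s(j)}}$ belongs to $\Theta_n$. Mixing these signals with probabilities proportional to $\rho_{s(j)}^{-2}$ gives $\mathcal E\le\mu^2/\Sigma$, where by (2.3)

$$\Sigma=\sum_j\frac{\Gamma_{s(j)}}j\sim8\log n\int_{s_*}^{s^*}\frac{\Gamma_s\,ds}{(4s+1)^2}.$$

For the reverse bound, extend $s(j)$ by its endpoint values and set

$$w_j=\{\Gamma_{s(j)}/j\}^{1/2},\qquad j_{s^*}/4\le j\le3j_{s_*}.\tag{4.8}$$

Hold $w_j$ constant below this range and set it to zero above. Then $\|w\|^2\sim\Sigma$, and $w$ is nonincreasing for large $n$.

For $x=j/j_s\in[1/4,3]$, one has $w_j\sim x^{-1/2}\mu/\rho_s$. By convexity, $x^{-1/2}\ge1+(1-x^{2s})/(4s)$. This lower bound never exceeds $3/2$, and it is negative for $x>3$. So, for every $j$,

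$$w_j\ge(1-o(1))\,\frac\mu{\rho_s}\Big\{1+\frac{1-(j/j_s)^{2s}}{4s}\Big\}_+.$$

With (2.2) this gives $\sum_jw_jv_j\ge(1-o(1))\mu$ on $\Theta_n$. The Cauchy–Schwarz inequality yields $\mathcal E\ge(1-o(1))\mu^2/\Sigma$, and $u_n^2=\mathcal E/2$. □

The last bound and the central limit theorem show that the taper (4.8) attains (4.2). It is Spitzner's taper, adjusted outside the relevant band and multiplied by a slowly varying factor. It is thus optimal among all quadratic polynomials, constant included. The least favorable prior mixes the spiked alternatives that he singles out.

### *4.3. A comparison with thresholding*

Let $\theta_{(i)}$ denote the block of coordinates $2^i\le j<2^{i+1}$. For $0<q<2$ and $\sigma=s+1/2-1/q>0$, consider the Besov body defined by $\|\theta_{(i)}\|_q\le M2^{-i\sigma}$ for all $i$. Here the parameters are known, and $p_n\ge n^{1/(2\sigma)}$.

**Corollary 4.1.2.** *Suppose that $\gamma_1=4\sigma+2/q$ and $\gamma_2=2D\sigma+1$ are distinct, and let $\gamma$ be the smaller. Against members of the body with $\|\theta\|\ge\delta_n$, the maximin power of tests of degree $D$ tends to $\alpha$ if $n^{1-1/\gamma}\delta_n^2\to0$, and to one if $n^{1-1/\gamma}\delta_n^2\to\infty$.*

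*Proof.* Put $m_1=n^{2/\gamma_1}$ and $m_2=n^{D/\gamma_2}$, so that $m_1<m_2$.

For the first assertion, use one of two priors. The first splits a block of square size $m\asymp m_1$ into $\sqrt m$ equal groups, and puts $\pm\sqrt\varepsilon$ at a uniform position in each. The second puts a single coordinate with square $\varepsilon m^{1/D}$ at a uniform position in a block of size $m\asymp m_2$. For small $\varepsilon$ both lie in the rescaled body, and both have $\|T_\pi\|^2\le C\varepsilon^D$. Their squared norms have orders $\varepsilon n^{1/\gamma_1}$ and $\varepsilon n^{1/\gamma_2}$. Let $\varepsilon\to0$ slowly and apply Theorem 4.1(i).

For the second assertion, write $m=2^i$ and consider the sets

$$\{\|\vartheta_{(i)}\|_2^2\ge a_i\sqrt m\},\qquad\{\|\vartheta_{(i)}\|_D^2\ge a_im^{1/D}\},\qquad a_i\ge1.$$

Every prior on either set has $\|T_\pi\|^2\ge a_i^D$. To see this, pair $T_\pi$ with the $k$th tensor power of the block projection, or with the sum of $e_j^{\otimes D}$ over the coordinate vectors of the block.

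Let $\beta$ solve $1/2=(1-\beta)/q+\beta/D$. By Hölder's inequality, a signal in the rescaled body and outside all these sets has $\|\vartheta_{(i)}\|_2^2\le Ca_i\phi(2^i)$, where

$$\phi(m)=\begin{cases}\sqrt m,&m\le m_1,\\(nm^{-2\sigma})^{1-\beta}m^{\beta/D},&m_1\le m\le m_2,\\nm^{-2\sigma},&m\ge m_2.\end{cases}$$

This function is continuous, with $\phi(m_1)=n^{1/\gamma_1}$ and $\phi(m_2)=n^{1/\gamma_2}$. Since $\gamma_1\ne\gamma_2$, the sequence $\phi(2^i)$ decays geometrically on both sides of its maximizer $i_0$.

Take $a_i=a(1+|i-i_0|)$. The sets then cover every signal in the rescaled body with $\|\vartheta\|^2>Can^{1/\gamma}$. Because $\langle\vartheta,\vartheta'\rangle^D\ge0$, the Cauchy–Schwarz inequality shows that $1/\mathcal E$ is subadditive over unions. Hence $\mathcal E\ge(2\sum_ia_i^{-D})^{-1}\ge ca^D$. Let $a\to\infty$ slowly and apply Theorem 4.1(ii). □

For $q\ge1$ and $s>1/q$, the exponent $\gamma_1$ gives the unrestricted minimax rate, which Lepski and Spokoiny (1999) attain by thresholding. In this range $\gamma_2<\gamma_1$ when $D=2$, and $\gamma_2>\gamma_1$ when $D=4$. Every quadratic test therefore misses the rate by a power of $n$, while a quartic test attains it.

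## 5. Concluding discussion

The costs $\log n$ and $2\log\log n$ are the two ends of one scale, indexed by the degree of the statistic. Most of the improvement in order comes early, since degree four already reduces the cost to order $(\log n)^{1/2}$. Full efficiency requires degree $\log\log n$. For growing degrees, the optimal statistics are built from ordinary tapers, by summing one fixed function over a bank of them.

The quantity $\log\log n$ enters the proofs as the logarithm of the number of frequency bands under consideration. The simulations of Spitzner (2008B) use seven octaves, and $\log7$ is close to two. This is consistent with the good performance of tapering that he reports, although the asymptotic theory proves nothing at such sizes.

Several limitations remain. The errors in (1.1) are Gaussian with known variance, whereas the theory for tapering allows weaker assumptions. For fixed $D\ge4$, the quantity $u_n$ is identified as the value of a convex problem and is not given in closed form. For fixed odd degrees no exact power formula is claimed. Such degrees do not improve the rate at which both errors can vanish, since replacing $P(x)$ by $P(x)+P(-x)$ lowers the degree by one and at most doubles each error probability.

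## References

Abramowitz, M., and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards, Washington.

arXiv:2612.47594. Adaptive minimax detection of heterogeneous Gaussian blocks. Preprint.

arXiv:2612.47788. Near-optimal independence for fooling Gaussian PTFs. Preprint.

Borwein, P., and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

Cai, T. T., and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Annals of Statistics* **33** 2930-2956.

Carbery, A., and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8** 233-248.

Diakonikolas, I., Kane, D. M., Liu, S., and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability and Its Applications* **35** 667-679.

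Ermakov, M. S. (2020). On uniform consistency of nonparametric tests I. arXiv:2003.05619.

Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S., and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I-III. *Mathematical Methods of Statistics* **2** 85-114, 171-189, 249-268.

Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Ji, P., and Nussbaum, M. (2017). Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. *Electronic Journal of Statistics* **11** 4515-4562.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity* **23** 151-175.

Kelley, Z., and Meka, R. (2021). Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.

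Kunisky, D., Wein, A. S., and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation* 1-50. Springer, Cham.

Lepski, O. V., and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5** 333-358.

Mhaskar, H. N., and Saff, E. B. (1984). Extremal problems for polynomials with exponential weights. *Transactions of the American Mathematical Society* **285** 203-234.

Nagda, A., and Wein, A. S. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.

Nourdin, I., and Rosiński, J. (2014). Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Annals of Probability* **42** 497-526.

Nualart, D., and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. *Stochastic Processes and their Applications* **118** 614-628.

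Spitzner, D. J. (2008A). Testing in functional data analysis using quadratic forms. Technical Report 08-01, Department of Statistics, University of Virginia.

Spitzner, D. J. (2008B). A powerful test based on tapering for use in functional data analysis. *Electronic Journal of Statistics* **2** 939-962.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* **24** 2477-2498.

Yu, X. (2026). Analysis of polynomial threshold functions on random regular graphs: computational complexity of detecting noisy random lifts. arXiv:2608.28539.
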